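\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Failure of Scaled Memoryless BFGS\\ on a Class of Nonsmooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled memoryless BFGS, the limited memory BFGS method with one stored update, can stall on the convex function $f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)}$, which is unbounded below. Asl and Overton proved this for $a\ge 2\sqrt{n-1}$, and recently for $a\ge\sqrt{3(n-1)}$, provided that the Armijo parameter is large enough or a standard bracketing line search is used. We give a short, self-contained proof of their whole theorem in the larger range. A single derivative bound shows both that the search directions stay in a narrow cone and that their slopes converge in absolute value. Failure with the bracketing line search does not need this limit: it comes from the secant equation, which yields an explicit lower bound on the function values. As by-products, we show that the conditions on $a$ and on the Armijo parameter are both sharp.
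\end{abstract}

\section{Introduction}\label{sec:intro}

Limited memory BFGS (L-BFGS) is a standard tool for minimizing smooth functions of many variables, but on a nonsmooth function it can stall at a point that is not optimal. Asl and Overton \cite{AO21} proved that this happens on a very simple convex example. The purpose of this paper is to give a short proof of their theorem.

For full BFGS with an Armijo-Wolfe line search, convergence on smooth convex functions with bounded level sets goes back to Powell \cite{Pow76}. Lewis and Overton \cite{LO13} documented how well the same method performs without smoothness, and Guo and Lewis \cite{GL18} proved convergence on the Euclidean norm. Xie \cite{Xie26} has recently obtained convergence for wider classes of convex functions, along with a polyhedral counterexample. The limited memory method \cite{LN89}, \cite[Sec.~7.2]{NW06} keeps only the last $m$ updates and applies them to the identity matrix, which is usually multiplied by a scale factor first. When $m=1$, this is \emph{scaled memoryless BFGS}.

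Let $n\ge2$ and $a>0$, and write $r=n-1$. The function in question is
\begin{equation}\label{fdef}
 f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)}.
\end{equation}
Full BFGS detects in finitely many iterations that $f$ is unbounded below \cite{XW17}, while the gradient method can converge to a point where $x^{(1)}=0$ \cite{AO18}. For scaled memoryless BFGS, suppose that $a\ge2\sqrt r$ and $x_0^{(1)}\ne0$, and put
\[
 b=\frac{a-\sqrt{a^2-3r}}{3r}=\frac1{a+\sqrt{a^2-3r}}.
\]
The main result of \cite{AO21} (Theorems 2.3, 3.1, 3.8, 3.11 and Corollary 3.12 there) makes three assertions, valid for any Armijo-Wolfe line search.
\begin{enumerate}
\item[(i)] The method never terminates, and the entrywise absolute value of the normalized search direction tends to the unit vector along $(1,b,\dots,b)$.
\item[(ii)] If the Armijo parameter $c_1$ satisfies
\begin{equation}\label{c1cond}
 \frac1{c_1}-1<\frac a{rb},
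\end{equation}
then the function values are bounded below, the scale factors tend to zero, and the iterates converge to a non-optimal point $\bar x$ with $\bar x^{(1)}=0$.
\item[(iii)] The same conclusions hold for every $c_1$ if all steplengths after the first are at most $2$. The bracketing line search of \cite{LO13} has this property.
\end{enumerate}

The simplest proof we know of is in the recent addendum \cite{AO26}, which also weakens the hypothesis to $a\ge\sqrt{3r}$. The slopes of the search directions obey a scalar recurrence found in \cite{AO21}. The addendum shows, by a factorization and a compactness argument, that their distance to the fixed point contracts. It then deduces (ii) and (iii) from the limit by two ratio tests. It still relies on \cite{AO21} for the block form of the BFGS matrix, the induction that bounds the slopes (Appendix~A there), the existence of steps, and five auxiliary results on the line search, and on \cite{LO13} for termination of the bracketing search.

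We prove (i)--(iii) for $a\ge\sqrt{3r}$ directly from the definitions. We keep the recurrence of \cite{AO21} and the idea of contraction toward its fixed point from \cite{AO26}. The savings come from three changes.
\begin{itemize}
\item We work on an interval whose \emph{midpoint} is the fixed point. A contraction cannot leave such an interval, so the separate argument bounding the slopes disappears. One derivative replaces both appendices of \cite{AO21}.
\item For (iii), the \emph{secant equation} provides a nondecreasing sequence lying below $f(x_k)$. This takes three lines and uses neither the recurrence nor its limit.
\item We adapt the treatment of the gradient method in \cite[Theorem 2 and Lemma 4]{AO18}: the acceptable steps form an explicit interval, and the Armijo inequalities telescope. This gives (ii), the existence of steps, and the required properties of the bracketing search.
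\end{itemize}

In \S\ref{sec:method} we define the method and prove (i), and in \S\ref{sec:fail} we prove (ii) and (iii). That completes the proof. In \S\ref{sec:sharp} we add two converses, showing that neither $a\ge\sqrt{3r}$ nor \eqref{c1cond} can be weakened, and \S\ref{sec:conclude} contains some final comments.

\section{The Method and Its Search Directions}\label{sec:method}

Fix $0<c_1<c_2<1$ and write $g_k=\nabla f(x_k)$. A steplength $t>0$ along $d_k$ is \emph{acceptable} if it satisfies the Armijo and Wolfe conditions
\begin{gather}
 f(x_k+td_k)\le f(x_k)+c_1t\,g_k^Td_k,\label{armijo}\\
 \nabla f(x_k+td_k)\text{ exists and }\nabla f(x_k+td_k)^Td_k\ge c_2\,g_k^Td_k.\label{wolfe}
\end{gather}

\medskip\noindent\textbf{Algorithm 1 (Scaled memoryless BFGS).}
Given $x_0$ with $x_0^{(1)}\ne0$, set $d_0=-g_0$. For $k=0,1,\dots$, terminate if no steplength is acceptable. Otherwise choose an acceptable $t_k$ and set
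\begin{gather*}
 s_k=t_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,\\
 \gamma_{k+1}=\frac{s_k^Ty_k}{y_k^Ty_k},\qquad V_k=I-\frac{y_ks_k^T}{s_k^Ty_k},\\
 H_{k+1}=\gamma_{k+1}V_k^TV_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad d_{k+1}=-H_{k+1}g_{k+1}.
\end{gather*}

As usual, \eqref{wolfe} gives $s_k^Ty_k>0$, so $H_{k+1}$ is symmetric positive definite and $d_{k+1}$ is again a descent direction. Since $V_ky_k=0$, the secant equation $H_{k+1}y_k=s_k$ holds. Following \cite{AO21}, we say that the method \emph{fails} if it never terminates and $\{f(x_k)\}$ is bounded below.

Let $\one\in\R^r$ be the vector of ones, and put
\[
 \eps_k=\operatorname{sgn}x_k^{(1)},\qquad p_k=|x_k^{(1)}|,\qquad \sigma_k=|s_k^{(1)}|,
 \qquad\text{so that}\quad g_k=\col{a\eps_k}{\one}.
\]
As $y_k\ne0$, every step reverses the sign: $\eps_{k+1}=-\eps_k$. Therefore
\begin{equation}\label{basic}
 s_k^{(1)}=\eps_{k+1}\sigma_k,\qquad y_k=\col{2a\eps_{k+1}}{0},\qquad
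 s_k^Ty_k=2a\sigma_k,\qquad \gamma_{k+1}=\frac{\sigma_k}{2a}.
\end{equation}
We shall see that the directions have the form
\begin{equation}\label{form}
 d_k=-\delta_k\col{\eps_k}{\beta_k\one},\qquad \delta_k>0,
\end{equation}
and we measure the slope $\beta_k$ by $u_k=r\beta_k/a$. The first direction has this form, with $\beta_0=1/a$ and
\[
 u_0=\lambda:=r/a^2.
\]

Suppose that a step is taken along a direction \eqref{form}. Then $s_k^Tg_{k+1}=a\sigma_k(1-u_k)$, so \eqref{basic} gives
\begin{align*}
 V_kg_{k+1}&=g_{k+1}-\frac{1-u_k}2\,y_k=\col{au_k\eps_{k+1}}{\one},\\
 V_k^TV_kg_{k+1}&=V_kg_{k+1}-\frac{au_k}{\sigma_k}\,s_k=\col{0}{(1+au_k\beta_k)\one},
\end{align*}
and hence
\begin{equation}\label{next}
 d_{k+1}=-\frac{\sigma_k}{2a}V_k^TV_kg_{k+1}-\frac{1-u_k}2\,s_k
 =-\frac{\sigma_k}2\col{(1-u_k)\eps_{k+1}}{(1/a-\beta_k+2u_k\beta_k)\one}.
\end{equation}
If $u_k<1$, this again has the form \eqref{form}, with
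\begin{equation}\label{rec}
 2\delta_{k+1}=(1-u_k)\sigma_k,\qquad u_{k+1}=T(u_k),
\end{equation}
where
\[
 T(v)=\frac{\lambda-v+2v^2}{1-v}=\frac{1+\lambda}{1-v}-1-2v.
\]

\subsection{Existence of Steps and Convergence of the Directions when $\sqrt{3(n-1)}\le a$}

From here to the end of \S\ref{sec:fail} we assume that $a\ge\sqrt{3r}$, that is, $\lambda\le1/3$. The fixed points of $T$ are the roots of $3v^2-2v+\lambda$, and the smaller one is
\begin{equation}\label{ustar}
 u_*=\frac{\lambda}{1+\sqrt{1-3\lambda}}=\frac{rb}a .
\end{equation}

\begin{lemma}\label{lem:scalar}
The sequence defined by $u_0=\lambda$ and $u_{k+1}=T(u_k)$ lies in $(0,\lambda]$ and converges geometrically to $u_*$.
\end{lemma}
\begin{proof}
If $\lambda=1/3$, then $u_0=u_*$ and the sequence is constant. Otherwise \eqref{ustar} gives $\lambda/2<u_*<\lambda$, so the interval $J=[2u_*-\lambda,\lambda]$, whose midpoint is $u_*$, lies in $(0,1/3)$. For $v\in J$,
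\[
 -1<\lambda-1\le T'(v)=\frac{1+\lambda}{(1-v)^2}-2\le\frac{1+9\lambda}4<1.
\]
By the mean value theorem, $|T(v)-u_*|\le\kappa|v-u_*|$ on $J$ for a constant $\kappa<1$. So $T$ maps $J$ into itself, and both claims follow because $u_0\in J$.
\end{proof}

Next we determine the acceptable steps. Put
\[
 \tau_k=c_1-(1-c_1)u_k,
\]
and observe that $-1/3<\tau_k<1$ when $0<u_k\le1/3$.

\begin{lemma}\label{lem:steps}
Let $d_k$ have the form \eqref{form} with $0<u_k\le1/3$. For $t>0$ write $\sigma=t\delta_k$. The Wolfe condition holds exactly when $\sigma>p_k$. The Armijo condition holds exactly when
\begin{equation}\label{arm}
 \tau_k\sigma\le p_k-|p_k-\sigma|,\qquad\text{or equivalently}\qquad \sigma\le\frac{2p_k}{1+\tau_k}.
\end{equation}
In particular, the acceptable steplengths form a nonempty interval $(L_k,U_k]$.
\end{lemma}
\begin{proof}
We have $f(x_k+td_k)-f(x_k)=a\,(|p_k-\sigma|-p_k-u_k\sigma)$. As a function of $\sigma$, this has slope $-a(1+u_k)<0$ before the kink at $p_k$ and slope $a(1-u_k)>0$ after it, which gives the first claim. The Armijo condition asks that it be at most $-c_1a(1+u_k)\sigma$, which is the first inequality in \eqref{arm}. The right side of that inequality is $\min\{\sigma,2p_k-\sigma\}$, so the remaining claims follow from $|\tau_k|<1$.
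\end{proof}

We can now prove assertion (i).

\begin{theorem}\label{thm:dir}
With any Armijo-Wolfe line search, Algorithm 1 never terminates. Every $d_k$ has the form \eqref{form} with $0<u_k\le\lambda$, and $u_k\to u_*$. Thus $\beta_k\to b$ and
\[
 \frac{|d_k|}{\|d_k\|_2}\to\frac1{\sqrt{1+rb^2}}\col{1}{b\one}.
\]
\end{theorem}
\begin{proof}
Suppose that $d_k$ has the form \eqref{form} with $u_k$ as in Lemma~\ref{lem:scalar}, which is true for $k=0$. Then a step exists by Lemma~\ref{lem:steps}, and \eqref{rec} shows that $d_{k+1}$ has the same property. The bounds and limits now follow from Lemma~\ref{lem:scalar} and \eqref{ustar}.
\end{proof}

\section{Failure of the Method}\label{sec:fail}

Let $z_k=\sum_{i=2}^nx_k^{(i)}$. Since $f(x_k)\ge z_k$ and the method never terminates, failure follows from any lower bound on $z_k$.

\subsection{Any Line Search, under a Condition on the Armijo Parameter}

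\begin{theorem}\label{thm:armijo}
If \eqref{c1cond} holds, then Algorithm 1 fails with any Armijo-Wolfe line search.
\end{theorem}
\begin{proof}
Condition \eqref{c1cond} says that $\lim\tau_k=c_1-(1-c_1)u_*$ is positive. By \eqref{arm}, $\tau_k\sigma_k\le p_k-p_{k+1}$, so the partial sums of $\sum\tau_k\sigma_k$ are at most $p_0$. Hence $\sum\sigma_k<\infty$. Since $z_k-z_{k+1}=au_k\sigma_k\le a\sigma_k$, the sequence $z_k$ is bounded below.
\end{proof}

\subsection{The Bracketing Line Search, with Any Armijo Parameter}

The secant equation implies $y_k^Td_{k+1}=-s_k^Tg_{k+1}$, an identity familiar from conjugate gradient methods \cite{DL01}. For the function \eqref{fdef}, it produces a monotone quantity.

\begin{theorem}\label{thm:two}
If $t_k\le2$ for all $k\ge1$, then $f(x_k)\ge z_0-a\sigma_0$ for all $k$, so Algorithm 1 fails.
\end{theorem}
\begin{proof}
By \eqref{basic} and the identity above,
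\[
 2a\sigma_{k+1}=-y_k^Ts_{k+1}=t_{k+1}\,s_k^Tg_{k+1}=t_{k+1}\,(a\sigma_k+z_{k+1}-z_k).
\]
Since $0<t_{k+1}\le2$, we get $a\sigma_{k+1}\le a\sigma_k+z_{k+1}-z_k$. Thus $z_k-a\sigma_k$ is nondecreasing, and $z_k\ge z_k-a\sigma_k\ge z_0-a\sigma_0$.
\end{proof}

The line search of \cite{LO13} is as follows.

\medskip\noindent\textbf{Algorithm 2 (Bracketing line search).}
Set $\ell=0$, $h=\infty$, $t=1$, and repeat:
\begin{enumerate}
\item If \eqref{armijo} is violated, set $h=t$. Otherwise, if \eqref{wolfe} is violated, set $\ell=t$. Otherwise return $t$.
\item If $h<\infty$, set $t=(\ell+h)/2$. Otherwise set $t=2\ell$.
\end{enumerate}

\begin{lemma}\label{lem:bracket}
Within Algorithm 1, Algorithm 2 always returns a steplength, and $t_k\le2$ for $k\ge1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:steps}, the search maintains $\ell\le L_k<U_k<h$, so neither doubling nor bisection can continue forever. Next, \eqref{arm} and $\tau_k>-1/3$ give $\sigma_k<3p_k$. With \eqref{rec}, this yields
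\[
 p_{k+1}=\sigma_k-p_k<\tfrac23\sigma_k\le(1-u_k)\sigma_k=2\delta_{k+1}.
\]
So $t=2$ satisfies the Wolfe condition at iteration $k+1$, and the search never goes beyond it.
\end{proof}

The next statement completes the proof of (ii) and (iii).

\begin{corollary}\label{cor:conv}
Under the hypotheses of Theorem~\ref{thm:armijo} or Theorem~\ref{thm:two}, and in particular with Algorithm 2, $\gamma_k\to0$ and $x_k$ converges to a non-optimal point $\bar x$ with $\bar x^{(1)}=0$.
\end{corollary}
\begin{proof}
The Armijo condition gives
\begin{equation}\label{decrease}
 f(x_k)-f(x_{k+1})\ge c_1a(1+u_k)\sigma_k\ge c_1a\sigma_k,
\end{equation}
so failure implies $\sum\sigma_k<\infty$. As $0<\beta_k\le1/a$, we have $\|s_k\|_2\le\sigma_k\sqrt{1+\lambda}$, and $x_k$ converges. Also $p_k<\sigma_k\to0$ and $\gamma_{k+1}=\sigma_k/(2a)\to0$. The limit is not optimal because $f$ has no minimizer.
\end{proof}

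\section{Sharpness of the Conditions}\label{sec:sharp}

The experiments in \cite[Sec.~4]{AO21} show an abrupt change from success to failure near $a=\sqrt{3r}$. The recurrence \eqref{rec} shows that this is the exact threshold.

\begin{theorem}\label{thm:sharpa}
If $0<a<\sqrt{3r}$, then with any Armijo-Wolfe line search Algorithm 1 terminates, and $f$ is unbounded below along its last direction.
\end{theorem}
\begin{proof}
Suppose that it never terminates. Every step reverses the sign of $x^{(1)}$, so $\eps_{k+1}d_{k+1}^{(1)}<0$. By induction, \eqref{next} then shows that every $d_k$ has the form \eqref{form}, with $u_k<1$ and $u_{k+1}=T(u_k)$. But now $\lambda>1/3$, and for $0\le v<1$,
\[
 T(v)-v=\frac{3(v-\frac13)^2+\lambda-\frac13}{1-v}\ge\lambda-\tfrac13 .
\]
Hence $u_k\ge\lambda+k(\lambda-\frac13)\to\infty$, a contradiction. If $f$ were bounded below on the last ray, that ray would cross $x^{(1)}=0$ and $f$ would have nonnegative slope afterwards. A step ending just beyond the crossing would then be acceptable.
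\end{proof}

For arbitrary line searches, condition \eqref{c1cond} cannot be relaxed either. To see this we take the longest acceptable step, as was done for the gradient method in \cite[Theorem 5]{AO18}.

\begin{theorem}\label{thm:sharpc}
If $a\ge\sqrt{3r}$ and \eqref{c1cond} does not hold, then Algorithm 1 with $t_k=U_k$ gives $f(x_k)\to-\infty$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:scalar}, the numbers $\eta_k=|u_k-u_*|$ are summable and less than $1/3$. Since $c_1-(1-c_1)u_*\le0$, we have $\tau_k\le\eta_k$. Equality in \eqref{arm} gives
\[
 p_{k+1}=\frac{1-\tau_k}{1+\tau_k}\,p_k\ge(1-2\tau_k)p_k\ge(1-2\eta_k)p_k.
\]
So $\sigma_k>p_k\ge p_0\prod_{j=0}^\infty(1-2\eta_j)>0$, and the claim follows from \eqref{decrease}.
\end{proof}

\section{Concluding Remarks}\label{sec:conclude}

With the bracketing line search, the failure of scaled memoryless BFGS on \eqref{fdef} has two separate causes. The contraction in Lemma~\ref{lem:scalar} keeps $u_k\le1/3$, so that the run never ends and the steplengths after the first never exceed $2$. The secant equation then limits the total decrease in $f$.

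Only the first cause is special to this method. The lower bound in Theorem~\ref{thm:two} uses nothing but the Wolfe condition and symmetric positive definite matrices satisfying the secant equation. It therefore holds for every $a>0$ and every infinite run of L-BFGS with $t_k\le2$ for $k\ge1$, whatever the number $m$ of stored updates. We have not determined when such runs occur for $m\ge2$.

\begin{thebibliography}{Pow76}

\bibitem[AO18]{AO18}
A.~Asl and M.~L. Overton.
\newblock Analysis of the gradient method with an Armijo-Wolfe line search on a class of nonsmooth convex functions.
\newblock arXiv:1711.08517v2, 2018.

\bibitem[AO21]{AO21}
A.~Asl and M.~L. Overton.
\newblock Analysis of limited-memory BFGS on a class of nonsmooth convex functions.
\newblock {\em IMA J. Numer. Anal.}, 41(1):1--27, 2021. arXiv:1810.00292. Results are cited by their numbers in the journal version.

\bibitem[AO26]{AO26}
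A.~Asl and M.~L. Overton.
\newblock Memoryless BFGS on a nonsmooth convex function: two new results.
\newblock arXiv:2611.10284, 2026.

\bibitem[DL01]{DL01}
Y.-H. Dai and L.-Z. Liao.
\newblock New conjugacy conditions and related nonlinear conjugate gradient methods.
\newblock {\em Appl. Math. Optim.}, 43:87--101, 2001.

\bibitem[GL18]{GL18}
J.~Guo and A.~S. Lewis.
\newblock Nonsmooth variants of Powell's BFGS convergence theorem.
\newblock {\em SIAM J. Optim.}, 28(2):1301--1311, 2018.

\bibitem[LN89]{LN89}
D.~C. Liu and J.~Nocedal.
\newblock On the limited memory BFGS method for large scale optimization.
\newblock {\em Math. Program.}, 45:503--528, 1989.

\bibitem[LO13]{LO13}
A.~S. Lewis and M.~L. Overton.
\newblock Nonsmooth optimization via quasi-Newton methods.
\newblock {\em Math. Program.}, 141:135--163, 2013.

\bibitem[NW06]{NW06}
J.~Nocedal and S.~J. Wright.
\newblock {\em Numerical Optimization}.
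\newblock Springer, New York, 2nd edition, 2006.

\bibitem[Pow76]{Pow76}
M.~J.~D. Powell.
\newblock Some global convergence properties of a variable metric algorithm for minimization without exact line searches.
\newblock In {\em Nonlinear Programming}, SIAM-AMS Proc. IX, pages 53--72. Amer. Math. Soc., 1976.

\bibitem[Xie26]{Xie26}
Y.~Xie.
\newblock BFGS on convex nonsmooth functions: convergence and failure.
\newblock arXiv:2611.39599, 2026.

\bibitem[XW17]{XW17}
Y.~Xie and A.~W\"achter.
\newblock On the convergence of BFGS on a class of piecewise linear non-smooth functions.
\newblock arXiv:1712.08571, 2017.

\end{thebibliography}
\end{document}
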